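# The Largest Guaranteed Improvement of the Natural Estimator of a Cross-Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-covariances between two groups of fMRI voxels are naturally estimated by inner products of empirical wavelet coefficients. This paper asks by how much the total mean squared error of that estimator can be lowered for all signals at once. The groups contain $p\ge q$ voxels, each signal is deterministic with $d$ coefficients, and the noise is independent Gaussian with known variances $\tau^2/n$ and $\nu^2/n$. In units of $\tau^2\nu^2/n^2$, the answer is governed by

$$\Gamma=\sum_{k=1}^{d}\left[(p+q-2k)_+^2-(p-q-2k)_+^2\right].$$

For all $p,q,d,n$, the largest guaranteed reduction lies between $\Gamma/14$ and $\Gamma$. For fixed $p,q$ it equals $\Gamma-O(1/d)$. For fixed $p,q,d$ and $n\to\infty$, $\Gamma$ is the largest limiting reduction that can be delivered at all full-rank signals by estimators that are never worse than the natural one. For a prescribed set of voxel pairs, a positive reduction can be guaranteed if and only if two of the pairs share a voxel.

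**Keywords:** Cross-covariance; Hardy inequality; Second-order minimaxity; Stein effect; Voxels; Wavelet

## Introduction

Connectivity between the two motor cortices can be measured by comparing the fMRI signal of every voxel in one hemisphere with that of every voxel in the other. Efromovich and Smirnova [1] do this by keeping the wavelet coefficients in the hemodynamic band and forming their inner products. They call the resulting unbiased statistic a natural estimator of cross-covariance, and build their confidence intervals and thresholding rule on it.

Thresholding is designed for sparse rows, while the matrices in [1] also have dense ones. This suggests a question. If nothing is assumed about the signals, how much smaller than the risk of the natural estimator can a risk be guaranteed to be?

For a normal mean the answer is zero. The James–Stein estimator improves on the observation everywhere, but no fixed positive improvement is possible, because the observation is minimax. We show that the answer is also zero for one cross-covariance, and for any number of disjoint voxel pairs, such as the mirror pairs used in homotopic connectivity. It becomes positive once two pairs share a voxel. For a complete matrix we find it up to a universal factor, and we find the exact constant in two limits. All results concern squared Frobenius loss and independent Gaussian noise with known variances.

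Shrinkage of normal mean vectors and matrices is classical [2–5], and Stein effects for two parameters are known in other problems [6]. Shrinkage of cross-covariances computed from independent copies of a random vector is studied in [7,8]. The link between second-order minimaxity and a principal eigenvalue is due to Levit [9] and Bickel [10]. The closest general theory is that of Butler and Levit [11], who treat smooth maps of a Gaussian mean ranging over a compact manifold. Here the mean is unrestricted, the eigenvalue problem is solved explicitly, and the risk is also controlled at finite $n$. We know of no earlier determination of the guaranteed improvement for a product of mean matrices.

Section Methods and Theory gives the model, the estimators and four theorems. Sections fMRI Application and Results evaluate the bounds for the design of [1]. The Appendix contains the proofs.

## Methods and Theory

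Label the hemispheres so that their numbers of voxels satisfy $p\ge q\ge1$, and put $N=p+q$ and $\Delta=p-q$. The rows of $\Theta\in\mathbb R^{p\times d}$ and $K\in\mathbb R^{q\times d}$ hold the retained wavelet coefficients of the signals. In the sequence model of [1] we observe

$$\tilde\Theta=\Theta+n^{-1/2}\tau\,\Xi_1,\qquad \tilde K=K+n^{-1/2}\nu\,\Xi_2, \tag{1}$$

where all entries of $\Xi_1,\Xi_2$ are independent standard normal. We take $\tau,\nu>0$ as known. The cross-covariance matrix is $\Sigma=\Theta K^T$, and its natural estimator is $\tilde\Sigma=\tilde\Theta\tilde K^T$. With $\|\cdot\|$ the Frobenius norm,

$$\mathbb E\|\tilde\Sigma-\Sigma\|^2=n^{-1}\left(q\nu^2\|\Theta\|^2+p\tau^2\|K\|^2\right)+n^{-2}\tau^2\nu^2\,pqd. \tag{2}$$

Put $X=n^{1/2}\tilde\Theta/\tau$ and $Y=n^{1/2}\tilde K/\nu$, and stack them into an $N\times d$ matrix $Z$ with mean $M$. Every estimator can be written as $\hat\Sigma=\tilde\Sigma+n^{-1}\tau\nu\,g(Z)$ for a *correction* $g$. Its *gain*, and the largest guaranteed gain, are

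$$G(g,M)=\frac{n^2}{\tau^2\nu^2}\left[\mathbb E\|\tilde\Sigma-\Sigma\|^2-\mathbb E\|\hat\Sigma-\Sigma\|^2\right],\qquad G^*=\sup_g\inf_M G(g,M).$$

The number $G^*$ depends only on $p,q,d$. Define

$$\Gamma=\Gamma(p,q,d)=\sum_{k=1}^{d}\left[(N-2k)_+^2-(\Delta-2k)_+^2\right]. \tag{3}$$

If $2d\le\Delta$, then $\Gamma=4qd(p-d-1)$. If $2d\ge N-2$, then $\Gamma$ takes its largest value in $d$,

$$\Gamma_\infty=\sum_{k=1}^q(N-2k)^2=q(p-1)^2+q(q^2-1)/3.$$

We begin with two simple corrections. For $pq\ge2$ let

$$g^{(1)}=-\frac{7pq-4N}{q\|X\|^2+p\|Y\|^2+28pqd}\,XY^T .$$

For $p\ge3$ put $h=\min(d,\lfloor (p-1)/2\rfloor)$, write $X_{[h]}$ for the first $h$ columns of $X$, and let

$$g^{(2)}=-(p-h-1)\,X_{[h]}\left(X_{[h]}^TX_{[h]}\right)^{-1}Y_{[h]}^T .$$

The second correction substitutes the Efron–Morris estimator [3] for $X_{[h]}$.

**Theorem 1.** *In model (1), for all $p\ge q\ge1$, $d\ge1$ and $n$,*

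$$\Gamma/14\le G^*\le\min(\Gamma,\,pqd).$$

*At every $M$, the gain of $g^{(1)}$ is at least $(7pq-4N)/28$ when $pq\ge2$, and the gain of $g^{(2)}$ is at least $qh(p-h-1)$ when $p\ge3$.*

For a set $S$ of voxel pairs, define $G_S$ and $G_S^*$ by summing squared errors over $(i,j)\in S$ only.

**Theorem 2.** *If no two pairs in $S$ share a voxel, then $G^*_S=0$. Otherwise $G_S^*\ge1/14$.*

This is not a statement about admissibility. For one pair, $XY^T$ is the difference of the independent statistics $\|X\pm Y\|^2/4-d/2$. Each is unbiased for a nonnegative quantity, so truncating one of them at zero lowers the risk everywhere. By Theorem 2, no such gain can be bounded away from zero.

Attaining $\Gamma$ requires a finer correction. Like the triangular covariance estimator in [2], it treats the columns successively. Fix a smooth, bounded, concave, nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(t)=t$ on $[0,1]$. For integers $\alpha\ge\beta\ge1$ put $w=(2+\alpha-\beta)/4$ and

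$$b_{\alpha\beta}(t)=\begin{cases}\dfrac{(\alpha+\beta-2)\,t}{w+(1-w)t^2},&\alpha-\beta\le1,\\[2mm] 2(\alpha-2)\psi(t),&\alpha-\beta\ge2.\end{cases} \tag{4}$$

Let $m=\min(q,d)$ and $r=\min(\lfloor N/2\rfloor,d)$. Let $\mathcal O$ be the open set on which $X_{[r]}$ and $Y_{[m]}$ have full column rank. Denote the columns of $X,Y$ by $x_l,y_l$, and their Gram–Schmidt orthonormalizations by $e_1,\dots,e_r$ and $f_1,\dots,f_m$. For $k\le m$ set

$$h_k=\min(\lfloor\Delta/2\rfloor+1,\ d-k+1),\qquad \alpha_k=p-k-h_k+2,\qquad \beta_k=q-k+h_k .$$

Then $\alpha_k\ge\beta_k\ge1$ and $k+h_k-1\le r$. There is a unique $u_k\in\operatorname{span}(e_k,\dots,e_{k+h_k-1})$ such that

$$u_k^Tx_l=f_k^Ty_l\qquad\text{for all } l\le k+h_k-1. \tag{5}$$

Indeed, both sides vanish for $l<k$, and the remaining system is triangular and nonsingular. Since $f_k^Ty_k>0$, we have $t_k:=\|u_k\|>0$. Define

$$g^*=-\sum_{k=1}^m b_{\alpha_k\beta_k}(t_k)\,t_k^{-1}\,u_kf_k^T . \tag{6}$$

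This correction is bounded and smooth on $\mathcal O$. Smoothed versions of it, specified in the Appendix, give the next two theorems. The first is uniform in the signals and in the noise level.

**Theorem 3.** *There is a constant $C$, depending only on $p$ and $q$, such that for all $d$*

$$\Gamma_\infty-C/d\le G^*\le\Gamma_\infty .$$

The second keeps the signals fixed and lets the noise decrease. Write $G_n(\Theta,K)$ for the gain of an estimator $\hat\Sigma_n$.

**Theorem 4.** *Fix $p,q,d,\tau,\nu$.*

*(a) There are estimators $\hat\Sigma_n$ with $G_n\ge0$ for all $n$ and all signals, such that*

$$\liminf_{n\to\infty}G_n(\Theta,K)\ge\Gamma$$

*whenever $\operatorname{rank}\Theta\ge r$ and $\operatorname{rank}K\ge m$. This includes all pairs of full-rank matrices.*

*(b) Let $\hat\Sigma_n$ be any estimators whose gains are bounded below uniformly in $n$ and in the signals. For every $\Gamma'>\Gamma$, the set of $(\Theta,K)$ with $\liminf_nG_n(\Theta,K)<\Gamma'$ has positive Lebesgue measure.*

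The constant has a geometric meaning. Let

$$V_{ij}=\sum_{l=1}^d\left(Y_{jl}\frac{\partial}{\partial X_{il}}+X_{il}\frac{\partial}{\partial Y_{jl}}\right)$$

be differentiation along the gradient of $(XY^T)_{ij}$, and write $V\phi=(V_{ij}\phi)$. The proofs show that $\Gamma$ is the best constant in the Hardy inequality

$$4\int\|V\phi\|^2\ge\Gamma\int\phi^2,\qquad \phi\in C_c^\infty(\mathbb R^{N\times d}). \tag{7}$$

Each $V_{ij}$ generates hyperbolic rotations in the group $O(p,q)$. Rotations belonging to disjoint pairs commute. Two pairs with a common voxel generate the motions of the hyperbolic plane, whose Laplacian has a spectral gap.

In fact $\Gamma_\infty/4$ is the classical bottom of the spectrum on the symmetric space of $O(p,q)$. For $d=1$, inequality (7) belongs to harmonic analysis on hyperboloids [12], and for large $d$ it can also be deduced from the temperedness criterion in [13]. The statistical results need a bounded correction that realizes the constant, and (6) supplies one for every $d$. No representation theory is used below.

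## fMRI Application

The study in [1] uses $n=256$ time points and three wavelet scales, which leaves $d=32+16+8=56$ coefficients per voxel. One slice has roughly 80 to 130 voxels in each motor cortex. An analyst may estimate the mirror pairs only, all pairs containing one seed voxel, or the whole matrix. We evaluate the theorems for these choices. No imaging data are reanalyzed.

## Results

For mirror pairs, Theorem 2 rules out any guaranteed gain, however many pairs there are. The other cases are given below for $d=56$, in units of $\tau^2\nu^2/n^2$.

| $p\times q$ | Pure-noise term $pqd$ in (2) | Gain guaranteed by $g^{(1)}$ or $g^{(2)}$ | Sharp constant $\Gamma$ of Theorem 4 |
|---|---|---|---|
| $2\times1$ | 112 | 1/14 | 1 |
| $100\times1$ | 5,600 | 2,450 | 9,801 |
| $100\times100$ | 560,000 | 245,000 | 1,203,664 |
| $130\times80$ | 582,400 | 327,040 | 1,349,824 |

The gains are of order $n^{-2}$, so they matter most when the noise is large. Suppose that no voxel has more signal energy than expected noise energy in the band. Then (2) is at most $3pqd$ in these units, and $g^{(2)}$ lowers the risk for a $100\times100$ matrix by at least 14 percent.

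In the last three rows $\Gamma>pqd$. At full-rank signals and in the limit of small noise, the optimal estimator therefore removes more than the entire second term of (2). That is impossible at zero signals, so Theorem 4(a) needs some condition on the signals.

## Conclusions

Under independent Gaussian noise with known variances, the total mean squared error of the natural cross-covariance estimator can be lowered by a fixed amount without any assumption on the signals. This is possible exactly when two of the estimated pairs share a voxel. For a complete matrix, $\Gamma$ gives the amount within a factor of 14, and gives it exactly in the limits of Theorems 3 and 4.

The exact value of $G^*$ at finite $d$ remains open when $pq\ge2$. Theorem 3 is informative only when $d$ is large relative to $p$ and $q$. Estimated noise levels, cross-correlations and the matrix $l_1$ loss of [1] are not treated here.

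## Appendix

Write $\sigma(Z)=XY^T$. For a $p\times q$ matrix function $g$ put

$$\operatorname{Div}g=\sum_{i,j}V_{ij}g_{ij},\qquad Dg=\sum_{i,j,l}\frac{\partial^2g_{ij}}{\partial X_{il}\,\partial Y_{jl}},\qquad Q(g)=\|g\|^2+2\operatorname{Div}g .$$

The *flow* of $g$ is $\dot X=gY$, $\dot Y=g^TX$. Its Euclidean divergence is $\operatorname{Div}g$, and the derivative of a function $\phi$ along it is $\langle g,V\phi\rangle$. Every such flow preserves $X^TX-Y^TY$. The operators $V_{ij}$ commute with dilations, and the gain is concave in $g$.

From (3), for $q,d\ge1$,

$$\Gamma(p,q,d)=(N-2)^2-(\Delta-2d)_+^2+\Gamma(p-1,q-1,d-1), \tag{8}$$

where $\Gamma=0$ if $q=0$ or $d=0$.

Fix a smooth nonincreasing $\zeta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\zeta_J(Z)=\zeta(J^{-1}\ln(1+\|Z\|^2))$. The matrix $V(\|Z\|^2)=4XY^T$ has norm at most $2\|Z\|^2$, so

$$\|V\zeta_J\|\le 2J^{-1}\sup|\zeta'|. \tag{9}$$

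**Lemma 1.** *If $g$ is smooth and bounded, with bounded first and second derivatives, then* $G(g,M)=\mathbb E\{-Q(g)+2Dg\}$.

*Proof.* We have $-G=\mathbb E\{\|g\|^2+2\langle g,\sigma(Z)-\sigma(M)\rangle\}$. If $x=X_{il}$ and $y=Y_{jl}$ have means $a$ and $b$, then

$$xy-ab=y(x-a)+x(y-b)-(x-a)(y-b).$$

Multiply by $g_{ij}$, apply Stein's identity [4] to each term, and sum. ∎

The next lemma is a second-order bound of van Trees type; compare [11,14].

**Lemma 2.** *Let $\phi\in C_c^\infty(\mathbb R^{N\times d})$ and $\int\phi^2=1$. For every measurable $g$, every $S$ and every $t>0$,*

$$\int G_S(g,tM)\,\phi^2(M)\,dM\le4\sum_{(i,j)\in S}\int(V_{ij}\phi)^2+\frac{|S|}{t^2}\int\|\nabla\phi\|^2 .$$

*Proof.* By dilating $\phi$ we may take $t=1$. Give $M$ the density $\pi=\phi^2$, and put $\delta_{ij}=\sigma_{ij}(Z)-\sigma_{ij}(M)$. The posterior mean minimizes the Bayes risk, so the left side is at most $\sum_S\mathbb E[\{\mathbb E(\delta_{ij}\mid Z)\}^2]$.

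Since $\sigma_{ij}$ is a quadratic form,

$$\delta_{ij}=\langle Z-M,w_{ij}\rangle,\qquad w_{ij}=\nabla\sigma_{ij}\big((Z+M)/2\big)=\nabla\sigma_{ij}(M)+\tfrac12\nabla\sigma_{ij}(Z-M).$$

Since $\sigma_{ij}$ is harmonic, $w_{ij}$ has zero divergence in $M$ for fixed $Z$. Integration by parts in $M$ gives

$$\mathbb E(\delta_{ij}\mid Z)=-\mathbb E\{\langle w_{ij},\nabla\ln\pi(M)\rangle\mid Z\}.$$

The matrix $Z-M$ is standard normal and independent of $M$. The entries of $\nabla\sigma_{ij}(Z-M)$ are zeros and $2d$ independent standard normal variables. Therefore

$$\mathbb E\langle w_{ij},\nabla\ln\pi\rangle^2\le4\int(V_{ij}\phi)^2+\int\|\nabla\phi\|^2,$$

and Jensen's inequality completes the proof. ∎

Call $\phi$ *invariant* if it is unchanged when $X$ and $Y$ are multiplied on the left by arbitrary orthogonal matrices. Let $\Lambda(p,q,d)$ be the infimum of the quotient $4\int\|V\phi\|^2/\int\phi^2$ over nonzero invariant $\phi\in C_c^\infty$. If $q=0$ or $d=0$, then $V=0$ and $\Lambda=0$.

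**Lemma 3.** $\Lambda(p,q,d)\le\Gamma(p,q,d)$.

*Proof.* We use induction on $d$, and may assume $q,d\ge1$.

*Case $\Delta>2d$.* Put $A=X^TX$, $B=Y^TY$ and $\mu=p-d-1$. Choose a nonzero smooth $\rho$ with compact support in the positive definite cone, and let

$$\phi=\rho(A-B)(\det A)^{-\mu/2}.$$

The map $X\mapsto A$ sends Lebesgue measure to a multiple of $(\det A)^{\mu/2}dA$ [15]. In the variables $L=A-B$ and $Y$, the measure $\phi^2\,dX\,dY$ is thus proportional to

$$\rho^2(L)\det(L+Y^TY)^{-\mu/2}\,dL\,dY .$$

The integral in $Y$ is a matrix $t$ integral, finite because $\mu>q+d-1$ [15]. Since $VL=0$, we have $V\phi=-\mu\phi\,XA^{-1}Y^T$. Hence $\|V\phi\|^2=\mu^2\phi^2\operatorname{tr}(A^{-1}B)$, and the trace is at most $d$ on the support of $\phi$.

The integral $\int\det(L+\lambda Y^TY)^{-\mu/2}dY$ is proportional to $\lambda^{-qd/2}$. Differentiating at $\lambda=1$ shows that $\operatorname{tr}(A^{-1}B)$ has $\phi^2$-average $qd/\mu$. The quotient of $\phi$ is therefore $4\mu qd=\Gamma$. By (9), the quotients of $\zeta_J\phi\in C_c^\infty$ converge to this value.

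*Case $\Delta\le2d$.* By (8) it suffices to prove

$$\Lambda(p,q,d)\le(N-2)^2+\Lambda(p-1,q-1,d-1). \tag{10}$$

Write the first columns as $x=se$ and $y=\tilde sf$, with $s,\tilde s>0$ and unit vectors $e,f$. Decompose

$$X=[\,x,\ xa^T+X'\,],\qquad Y=[\,y,\ y\tilde a^T+Y'\,],$$

where $a,\tilde a\in\mathbb R^{d-1}$, $e^TX'=0$ and $f^TY'=0$. In orthonormal bases of $e^\perp$ and $f^\perp$, the pair $(X',Y')$ has dimensions $(p-1,q-1,d-1)$. Let $\phi_1$ be an invariant test function in those dimensions. Take nonzero $F\in C_c^\infty(0,\infty)$ and $\Psi\in C_c^\infty(\mathbb R^{d-1})$, and put

$$\phi_0=F(s)\Psi(a)\phi_1(X',Y').$$

A factor with no variables is taken to be $1$. The first column of $X^TX-Y^TY$ is $c=(s^2-\tilde s^2,\ s^2a-\tilde s^2\tilde a)$. At points with $c=0$ we have $e^TX=f^TY$.

At such a point, $\|V\phi_0\|^2$ is the sum of squared derivatives along the flows of the matrices $ef^T$, $e'f'^T$, $e'f^T$ and $ef'^T$. Here $e'$ and $f'$ run through orthonormal bases of $e^\perp$ and $f^\perp$. To first order these flows act as follows.

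- The flow of $ef^T$ has $\dot s=s$ and fixes $a,X',Y'$.
- The flows of $e'f'^T$ fix $s$ and $a$. On $(X',Y')$ they are the flows of the smaller problem, whose operator we denote by $V'$.
- The flow of $e'f^T$ has $\dot X=e'e^TX$ and $\dot Y=fe'^TX$. By invariance we may subtract the infinitesimal rotation $(e'e^T-ee'^T)X$, which leaves $\dot X=ee'^TX$. This fixes $x,y,X',Y'$ and gives $\dot a=X'^Te'/s$.
- In the same way, the flow of $ef'^T$ acts on $\phi_0$ only through $\dot a=Y'^Tf'/s$.

Consequently, on $\{c=0\}$,

$$\|V\phi_0\|^2=(sF')^2\Psi^2\phi_1^2+F^2\Psi^2\|V'\phi_1\|^2+s^{-2}F^2\phi_1^2\left(\|X'\nabla\Psi\|^2+\|Y'\nabla\Psi\|^2\right).$$

Take a nonzero $\rho\in C_c^\infty(\mathbb R^d)$ and put $\phi=\rho(c/\varepsilon)\phi_0$. For small $\varepsilon$, on the support of $\phi$ the variable $\tilde s$ is bounded away from zero and infinity, and $\tilde a$ is bounded. Thus $\phi$ is an invariant test function. Since $Vc=0$, we have $V\phi=\rho(c/\varepsilon)V\phi_0$.

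For invariant integrands, Lebesgue measure is proportional to

$$s^{p+d-2}\,\tilde s^{\,q+d-2}\,ds\,d\tilde s\,da\,d\tilde a\,dX'dY'.$$

The change of variables $(\tilde s,\tilde a)\mapsto c$ has Jacobian $2\tilde s^{\,2d-1}$ in absolute value. At $c=0$ the new density is therefore proportional to $s^{N-3}$. By continuity, as $\varepsilon\to0$ the quotient of $\phi$ tends to a limit not exceeding

$$\frac{4\int(sF')^2s^{N-3}ds}{\int F^2s^{N-3}ds}+\frac{4\int\|V'\phi_1\|^2}{\int\phi_1^2}+C(F,\phi_1)\frac{\int\|\nabla\Psi\|^2}{\int\Psi^2}.$$

Dilating $\Psi$ makes the last term arbitrarily small. For $F(s)=s^{-(N-2)/2}F_0(\ln s)$, the first term equals $(N-2)^2+4\int(F_0')^2/\int F_0^2$. Dilating $F_0$ and taking the infimum over $\phi_1$ proves (10). ∎

**Lemma 4.** *On $\mathcal O$ we have $Q(g^*)\le-\Gamma$. Moreover, there are $\chi_J\in C_c^\infty(\mathcal O)$ with values in $[0,1]$, equal to $1$ on any given compact subset of $\mathcal O$ for large $J$, such that $g_J=\chi_Jg^*$ satisfies*

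$$Q(g_J)\le-\Gamma\chi_J+C/J\quad\text{on }\mathbb R^{N\times d}, \tag{11}$$

*with $C$ independent of $J$.*

*Proof. Step 1: an inequality in one variable.* For $b=b_{\alpha\beta}$ put

$$R_{\alpha\beta}(t)=b^2-2(1-t^2)b'-2b\left[(\alpha-1)t+(\beta-1)/t\right].$$

We claim that, for $t>0$,

$$R_{\alpha\beta}(t)\le-(\alpha+\beta-2)^2+(\alpha-\beta-2)_+^2 . \tag{12}$$

If $\alpha-\beta\le1$, put $c=\alpha+\beta-2$. Substitution of (4) gives

$$R_{\alpha\beta}(t)+c^2=-cw(2\beta-cw)\,\frac{(1-t^2)^2}{(w+(1-w)t^2)^2}\le0,$$

because $0\le c<2\beta$ and $0<w<1$.

If $\alpha-\beta\ge2$, note that $(t^2-1)\psi'\le(t^2-1)\psi/t$. This is an equality for $t\le1$ and follows from concavity for $t>1$. Hence

$$\frac{R_{\alpha\beta}(t)}{4(\alpha-2)}\le-\beta-(t-\psi)\left[(\alpha-2)\psi-\beta/t\right]\le-\beta .$$

The last step uses $\psi=t$ for $t\le1$ and $1\le\psi\le t$ for $t>1$. Since $4(\alpha-2)\beta=(\alpha+\beta-2)^2-(\alpha-\beta-2)^2$, (12) follows.

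*Step 2: the divergence.* Consider the first term of (6), and drop the subscript $1$ from $u,f,t,h,\alpha,\beta$. The matrix $uf^T$ depends only on the first $h$ columns. The other columns contribute nothing to its divergence, so we omit them.

With $A=X^TX$ and $v=Y^Tf$, equation (5) gives $u=XA^{-1}v$ and $t^2=v^TA^{-1}v$. The flow of $uf^T$ is

$$\dot X=XA^{-1}vv^T,\qquad \dot Y=ff^TY .$$

Direct differentiation gives $\sum_i\partial(XA^{-1})_{il'}/\partial X_{il}=(p-h-1)(A^{-1})_{ll'}$. The divergence in $X$ is therefore $(p-h-1)t^2=(\alpha-2)t^2$. In $Y$, the first column satisfies $\dot y_1=y_1$ and contributes $q$. Each further column contributes $\operatorname{tr}(ff^T)=1$, for a total of $q+h-1=\beta$.

Along this flow $\dot f=0$, $\dot v=v$ and $\dot A=2vv^T$, so $\dot t=t(1-t^2)$. It follows that

$$\operatorname{Div}\left(b(t)t^{-1}uf^T\right)=(1-t^2)b'+b\left[(\alpha-1)t+(\beta-1)/t\right]. \tag{13}$$

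For general $k$, the flow of $u_kf_k^T$ has zero components in the first $k-1$ columns. Hold these columns fixed. The flow then depends on, and moves, only the projections of the other columns onto $\{e_1,\dots,e_{k-1}\}^\perp$ and $\{f_1,\dots,f_{k-1}\}^\perp$. In those coordinates it is the flow just studied, with $(p-k+1,q-k+1,h_k)$ in place of $(p,q,h)$. Thus (13) holds for every term of (6), with $\alpha_k,\beta_k$.

The $f_k$ are orthonormal, so the squared norms of the terms add. Also $\alpha_k+\beta_k-2=N-2k$ and $(\alpha_k-\beta_k-2)_+=(\Delta-2(d-k+1))_+$. By (12), (13) and (8),

$$Q(g^*)=\sum_{k=1}^mR_{\alpha_k\beta_k}(t_k)\le-\sum_{k=1}^m\left[(N-2k)^2-(\Delta-2(d-k+1))_+^2\right]=-\Gamma .$$

*Step 3: truncation.* Let $\omega=\det(X_{[r]}^TX_{[r]})\det(Y_{[m]}^TY_{[m]})$, so that $\mathcal O=\{\omega>0\}$. Write $u_k=X_{[r]}a$ and $f_k=Y_{[m]}a'$. The coordinates of $a$ and $a'$ vanish beyond index $k+h_k-1$. By (5), the derivative of $\ln\omega$ along the flow of $u_kf_k^T$ is

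$$2f_k^TY_{[r]}a+2u_k^TX_{[m]}a'=2\|u_k\|^2+2\|f_k\|^2>0 .$$

Since all $b_{\alpha\beta}$ are nonnegative, $\langle g^*,V\omega\rangle\le0$.

Put $\chi_J=\zeta(1/(J\omega))\,\zeta_J$ on $\mathcal O$ and $\chi_J=0$ elsewhere. The first factor does not increase along the flow of $g^*$. By (9) and the boundedness of $g^*$, we get $2\langle g^*,V\chi_J\rangle\le C/J$. Now (11) follows from

$$Q(g_J)\le\chi_JQ(g^*)+2\langle g^*,V\chi_J\rangle.\qquad∎$$

Integration by parts gives $0\le\int\|2V\phi-\phi g_J\|^2=4\int\|V\phi\|^2+\int\phi^2Q(g_J)$. Letting $J\to\infty$ proves (7), and Lemma 3 shows that its constant is sharp.

**Proof of Theorem 1.** Let $t\to\infty$ in Lemma 2 and apply Lemma 3. This gives $G^*\le\Gamma$. Formula (2) at $M=0$ gives $G^*\le pqd$.

*The correction $g^{(1)}$.* Put $P=pq\ge2$, $c=7P-4N$ and $\lambda=28Pd$. Since $N\le P+1\le3P/2$, we have $c>0$. Write

$$T=q\|X\|^2+p\|Y\|^2,\qquad f(T)=c/(T+\lambda),\qquad s=\|XY^T\|^2\le T^2/(4P).$$

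Then $g^{(1)}=-f(T)\sigma$. We have $\operatorname{Div}\sigma=T$ and $VT=2N\sigma$, and differentiation gives

$$Q(g^{(1)})-2Dg^{(1)}=(f^2-4Nf')s-2fT+2Pdf+4f'\left(q^2\|X\|^2+p^2\|Y\|^2\right)+8Pf''s .$$

The last two terms sum to at most $4f'T+2f''T^2\le0$. With $u=T/(T+\lambda)$, Lemma 1 yields

$$G(g^{(1)},M)\ge c\,\mathbb E\{2u-\tfrac74u^2\}-c/14 .$$

The function $\min(2u-\frac74u^2,\frac14)$ is nondecreasing on $[0,1]$. It is at least $2t-4t^2$, where $t=T/\lambda$, because $t-t^2\le u\le t$ and $2t-4t^2\le\frac14$.

The variable $T$ is stochastically smallest at $M=0$. There $\mathbb ET=2Pd$ and $\operatorname{Var}T=2dPN\le3P^2d^2$, so $\mathbb Et=1/14$ and $\mathbb Et^2\le1/112$. Hence the gain is at least $c(1/7-1/28-1/14)=c/28$.

*The correction $g^{(2)}$.* The last $d-h$ columns add the same independent centered error to both estimators, so we may take $d=h$. Put $\mu=p-h-1\ge1$, $A=X^TX$ and $\hat X=X(I-\mu A^{-1})$. Let $M_1,M_2$ be the means of $X,Y$. Conditioning on $X$ gives

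$$\mathbb E\|\hat XY^T-M_1M_2^T\|^2=\mathbb E\|(\hat X-M_1)M_2^T\|^2+q\,\mathbb E\|\hat X\|^2,$$

and the same holds with $X$ in place of $\hat X$. For $\mu>0$, Matsuda and Strawderman [5, proof of Theorem 2.5] show that

$$\mathbb E(\hat X-M_1)^T(\hat X-M_1)=pI-\mu^2\,\mathbb EA^{-1}\preceq pI.$$

Thus the first term is no larger for $\hat X$ than for $X$. For the second term, $\|\hat X\|^2=\|X\|^2-2\mu h+\mu^2\operatorname{tr}A^{-1}$. Given the other columns, $1/(A^{-1})_{ll}$ is noncentral chi-squared with $\mu+2$ degrees of freedom. Hence $\mathbb E\operatorname{tr}A^{-1}\le h/\mu$, and the gain is at least $qh\mu$.

*Comparison with $\Gamma$.* If $p=1$, then $\Gamma=0$. For $(p,q)=(2,1)$ and $(2,2)$, $\Gamma$ equals $1$ and $4$, while $c/28$ equals $1/14$ and $3/7$.

Let $p\ge3$. Each term of (3) is at most $N^2-\Delta^2=4pq$, and $\mu\ge p/3$. So if $h=d$, then $\Gamma\le12qh\mu$. Otherwise $h\mu=\lfloor(p-1)^2/4\rfloor\ge(p-1)^2/5$, and $\Gamma\le\Gamma_\infty\le\frac53q(p-1)^2\le9qh\mu$. In all cases $G^*\ge\Gamma/14$. ∎

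**Proof of Theorem 2.** If two pairs share a voxel, apply $g^{(1)}$ to that two-entry submatrix, transposed if necessary, and leave the other entries unchanged. The gain is at least $1/14$.

Suppose the pairs are disjoint. Since $\Gamma(1,1,d)=0$, Lemma 3 provides a test function of two rows with arbitrarily small quotient. Take the product of its copies over the pairs in $S$, and multiply by a test function of the unused rows. After normalization, the first term in Lemma 2 is $|S|$ times that quotient. Letting $t\to\infty$ gives $G_S^*\le0$, and $g=0$ attains zero. ∎

**Proof of Theorem 3.** The upper bound follows from Theorem 1. For the lower bound we may assume $d\ge8N$, by enlarging $C$. Constants below depend only on $p,q$.

Take $g^*$ and $g_J$ for the problem with $N$ columns, where $\Gamma=\Gamma_\infty$. For a positive definite $N\times N$ matrix $W$, let $Z'$ have $N$ independent $\mathcal N(0,W)$ columns, and define

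$$\gamma(W)=\mathbb E\,g^*(Z').$$

Let $E_{ij}$ be the symmetric matrix with ones at $(i,p+j)$ and $(p+j,i)$ and zeros elsewhere. The operator $V_{ij}$ generates $Z'\mapsto e^{sE_{ij}}Z'$, which changes $W$ into $e^{sE_{ij}}We^{sE_{ij}}$. Hence the derivative of $\mathbb E(g_J)_{ij}(Z')$ in the direction $E_{ij}W+WE_{ij}$ is $\mathbb E\,V_{ij}(g_J)_{ij}(Z')$.

Average (11), apply Jensen's inequality, and let $J\to\infty$. Derivatives in $W$ can be placed on the Gaussian density, and $g_J\to g^*$ boundedly almost everywhere. We obtain

$$\|\gamma(W)\|^2+2\sum_{i,j}\gamma_{ij}'(W)[E_{ij}W+WE_{ij}]\le-\Gamma_\infty . \tag{14}$$

Put $\|H\|_W=\|W^{-1/2}HW^{-1/2}\|$. Whitening the density by $W^{-1/2}$ and differentiating it gives, since $g^*$ is bounded,

$$\|\gamma\|\le C,\qquad\|\gamma'[H]\|\le C\|H\|_W,\qquad\|\gamma''[H,H']\|\le C\|H\|_W\|H'\|_W . \tag{15}$$

Let $\kappa(W)=d\operatorname{tr}(W^{-1})/(4N)$. Define $\tilde\gamma=\zeta(\kappa)\gamma$ for $W\succ0$, and $\tilde\gamma=0$ for other symmetric $W$. This function is smooth, and $\kappa\le1$ when $W\succeq(d/4)I$. Moreover,

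$$|\kappa'[H]|\le\kappa\|H\|_W,\qquad|\kappa''[H,H']|\le2\kappa\|H\|_W\|H'\|_W,\qquad|\kappa'[E_{ij}W+WE_{ij}]|\le2\kappa .$$

Therefore $\tilde\gamma$ satisfies (15). It also satisfies (14) once $C\,\mathbf 1\{W\not\succeq(d/4)I\}$ is added to the right side.

We use the correction

$$g(Z)=\tilde\gamma(W),\qquad W=ZZ^T-(d/2)I .$$

Let $z_l$ be the columns of $Z$ and $\epsilon_a$ the coordinate vectors of $\mathbb R^N$. Put $H_{al}=\partial W/\partial Z_{al}=\epsilon_az_l^T+z_l\epsilon_a^T$. By the chain rule,

$$\operatorname{Div}g=\sum_{i,j}\tilde\gamma_{ij}'[E_{ij}W+WE_{ij}+dE_{ij}],\qquad Dg=\sum_{i,j}\Big(\tilde\gamma_{ij}'[dE_{ij}]+\sum_l\tilde\gamma_{ij}''[H_{il},H_{p+j,l}]\Big).$$

The terms containing $dE_{ij}$ cancel in $\operatorname{Div}g-Dg$, which is the reason for subtracting $d/2$. On the support of $\tilde\gamma$ we have $\operatorname{tr}W^{-1}\le8N/d$, so for every $a$

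$$\sum_l\|H_{al}\|_W^2\le4\operatorname{tr}(W^{-1})\operatorname{tr}(W^{-1}ZZ^T)=4\operatorname{tr}(W^{-1})\left(N+\tfrac d2\operatorname{tr}W^{-1}\right)\le\frac{160N^2}{d}.$$

In particular, $g$ has bounded first and second derivatives. Lemma 1 and the Cauchy–Schwarz inequality give

$$G(g,M)\ge\Gamma_\infty-C/d-C\,\mathbb P\{ZZ^T\not\succeq(3d/4)I\}.$$

After multiplying $Z$ on the right by a fixed orthogonal matrix, we may assume that its last $d-N$ columns are centered. Thus $ZZ^T\succeq W_0$ for a central Wishart matrix $W_0$ with $\mathbb E\|W_0-(d-N)I\|^2\le dN(N+1)$. Since $d-N\ge7d/8$, Chebyshev's inequality bounds the last probability by $64N(N+1)/d$, uniformly in $M$. ∎

**Proof of Theorem 4.** Here $M=n^{1/2}M_0$, where $M_0$ stacks $\Theta/\tau$ and $K/\nu$.

(a) If $pq=1$, use the natural estimator. Otherwise let

$$\bar g_n(Z)=\int g_{J_n}(n^{-1/2}ZO)\,dO,$$

where $dO$ is the Haar probability measure on orthogonal $d\times d$ matrices. Choose $J_n\to\infty$ so slowly that

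$$\varepsilon_n:=C/J_n+2n^{-1}\sup|Dg_{J_n}|\to0,$$

with $C$ from (11). Right multiplication by $O$ preserves $\sigma$ and the law of the noise. Lemma 1, inequality (11) and concavity of the gain give

$$G(\bar g_n,M)\ge\Gamma a_n-\varepsilon_n,\qquad a_n=\int\mathbb E\,\chi_{J_n}(n^{-1/2}ZO)\,dO\in[0,1].$$

The correction $g^{(1)}$ has gain at least $1/14$. Put $\eta_n=14\varepsilon_n/(1+14\varepsilon_n)$ and use the correction $(1-\eta_n)\bar g_n+\eta_ng^{(1)}$. By concavity, its gain is at least $(1-\eta_n)\Gamma a_n\ge0$ at every signal.

Under the rank conditions, $M_0O\in\mathcal O$ for almost every $O$. Since $n^{-1/2}Z\to M_0$ in probability, dominated convergence gives $a_n\to1$. As $\eta_n\to0$, part (a) follows.

(b) By Lemma 3, choose $\phi$ with $\int\phi^2=1$ and $4\int\|V\phi\|^2<\Gamma'$. The gains are bounded below, so Fatou's lemma and Lemma 2 with $t=n^{1/2}$ give

$$\int\Big(\liminf_nG_n\Big)\,\phi^2(M_0)\,dM_0\le4\int\|V\phi\|^2<\Gamma' .$$

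Hence $\liminf_nG_n<\Gamma'$ on a set of positive measure. ∎
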